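# A Direct Approach to Structure Recovery on Topologies with Bounded Indegree

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Quinn, Kiyavash, and Coleman showed that, given a bound on the indegree of a process, its parents can be found by intersecting the sets of that size which send it the most directed information. We give a short, self-contained proof for Borel alphabets. It has one lemma, obtained by averaging a transition density over one process at a time, and it uses only Fubini's theorem and the inequality $\log r\le r-1$. Uniqueness of the minimal generative model, which earlier proofs establish beforehand, comes out of the same argument.**

## I. INTRODUCTION

Neurons, genes, and markets are often observed as collections of time series, and a basic question about such a collection is which series drive which others. A generative model graph records the answer. The parents of a process in this graph are the fewest other processes whose past, together with its own, determines the law of its next value.

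The graph is defined through the joint law of all the processes. Quinn, Kiyavash, and Coleman [1, Thm. 5.3] showed that small marginals suffice to find it. If a process has at most $L$ parents, one computes the directed information to it from each set of $L$ other processes and intersects the maximizing sets.

The difficulty in proving this is to show that a set which misses a parent cannot tie for the maximum. The existing proofs start from a parent set defined by minimality, and reach this point through a sequence of results on causal conditional independence. We start instead from the set of processes that occur as arguments of the transition density.

This has two benefits:

- A single lemma shows that a set of processes loses no predictive information exactly when it contains this set. The lemma identifies both the generative models and the maximizers, so the theorem follows at once.
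- No uniqueness theorem, data processing lemma, or calculus of conditional independence is needed beforehand. General alphabets require no additional argument.

Two conventions left implicit in [1] must be stated. Positivity has to refer to a product measure, and the directed informations being compared have to be finite. Examples 1 and 2 show that the theorem is false if either is dropped. Both hold in the finite-alphabet setting of the journal version [3].

## II. RELATED WORK

The proof in [1] quotes a uniqueness lemma and an intersection lemma from [2], and then sketches a data processing inequality with its case of equality. The journal version [3] first proves uniqueness and equivalence with the directed information graph (Theorem 3.6 there), and then the data processing inequality (Lemma 4.1 there). It shortens the argument by citing Eichler's passage from pairwise to local Markov properties [4], which in turn rests on the intersection property of conditional independence. Sun, Taylor, and Bollt [5] prove a related principle for stationary Markov processes. They exclude ties by a faithfulness assumption.

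For random variables, the analogue of a parent set is the Markov boundary. Under the intersection property it is unique [6] and consists of the variables that are individually indispensable [7].

The ingredients of our proof are classical, and the contribution is the shorter route through them. On a product space, a function that is free of each of several coordinates is free of all of them together. This is the usual reason that positive densities have the intersection property [8], [9]; see [10] for a survey. We apply it directly, using the coordinate averages familiar from the Hoeffding and Efron–Stein decompositions [11]. Edges are read off the arguments of a regression function in [4, Sec. 3.1]. Identities (7) and (8) below are a form of the Chow–Liu decomposition [12], whose directed version appears in [13, Thm. 5]. The algorithm and the final step of intersecting the supersets of the parent set are from [1].

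Section III sets up the notation. Section IV proves the lemma, and Section V deduces the theorem.

## III. DEFINITIONS

### A. Notation and Information Measures

- Let $[m]\triangleq\{1,\dots,m\}$ and $[m]_i\triangleq[m]\setminus\{i\}$. There are $m$ processes $\mathbf X_i=(X_{i,1},\dots,X_{i,n})$, with values in a Borel space. Their joint law is $P$, and $\mathbb E$ is expectation under $P$. Logarithms are natural.

- Write $X_i^j\triangleq(X_{i,1},\dots,X_{i,j})$. For $B\subseteq[m]$, write $\underline{\mathbf X}_B\triangleq(\mathbf X_k:k\in B)$ and $X_B^j\triangleq(X_k^j:k\in B)$.

- Let $\phi\triangleq P_{\mathbf X_1}\times\cdots\times P_{\mathbf X_m}$. Call $P$ *positive* if $P$ and $\phi$ have the same null sets. By Fubini's theorem, this holds whenever $P$ has an everywhere positive density with respect to a product of $\sigma$-finite measures, such as counting or Lebesgue measure. Except in Example 1, $P$ is positive, and functions that agree outside a null set are identified.

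- Let $p(\cdot)\in(0,\infty)$ denote the density of a marginal of $P$ with respect to the same marginal of $\phi$. For $B\subseteq[m]_i$, define the *transition densities*
$$f_{i,j}^B\triangleq\frac{p(x_i^{j},x_B^{j-1})}{p(x_i^{j-1},x_B^{j-1})},\qquad f_{i,j}\triangleq f_{i,j}^{[m]_i}.\tag{1}$$
Under $\phi$, the process $\mathbf X_i$ has its true law and is independent of the others. Hence $f_{i,j}^B$ is the density of $P_{X_{i,j}|X_i^{j-1},X_B^{j-1}}$ with respect to $P_{X_{i,j}|X_i^{j-1}}$.

- The *directed information* [14], [15] from $\underline{\mathbf X}_B$ to $\mathbf X_i$ and the *loss* of $B$ are¹
$$\mathrm I(\underline{\mathbf X}_B\to\mathbf X_i)\triangleq\sum_{j=1}^n \mathrm I(X_B^{j-1};X_{i,j}\mid X_i^{j-1})=\sum_{j=1}^n\mathbb E\log f_{i,j}^B,\tag{2}$$
$$\delta_i(B)\triangleq\sum_{j=1}^n\mathbb E\log\frac{f_{i,j}}{f_{i,j}^B}.\tag{3}$$

- Each summand in (2) and (3) has the form $\mathbb E[-\log r]$ with $r=h/g$. Here $g$ is the conditional density of $X_{i,j}$ given certain past variables, and $h$ is another probability density determined by those variables. Conditioning on them gives $\mathbb E r=1$, so the summand equals $\mathbb E[r-1-\log r]$. It therefore lies in $[0,\infty]$ and vanishes exactly when $g=h$. This is *Gibbs' inequality*. In particular, these expectations can be added even when some are infinite.

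¹ Equation (2) is the standard definition, as in [3, eq. (5)], and is the one that obeys the chain rule used in [1]. Display (4) of [1], taken literally, averages against a measure that can differ from the joint law when there is feedback.

### B. Generative Model Graphs

Let $A$ assign a set $A(i)\subseteq[m]_i$ to each $i$. Suppose that at each time every process is drawn independently, given its own past and the past of the processes in $A(i)$. The resulting law is
$$P_A(d\underline{\mathbf x})\triangleq\prod_{j=1}^n\prod_{i=1}^m P\big(dx_{i,j}\mid x_i^{j-1},x_{A(i)}^{j-1}\big)=\Big(\prod_{i,j}f_{i,j}^{A(i)}\Big)\,\phi(d\underline{\mathbf x}).\tag{4}$$

*Assumption 1:* $P$ is positive and strictly causal. The latter means that $P=P_A$ when $A(i)=[m]_i$ for all $i$.

*Definition 3.1 ([1], [2]):* The assignment $A$ is a *generative model* if the divergence $D(P\|P_A)=\mathbb E\log(dP/dP_A)$ is zero. It is *minimal* if each $|A(i)|$ is as small as possible. Its *graph* has an edge from $\mathbf X_k$ to $\mathbf X_i$ for each $k\in A(i)$.

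## IV. DISCOVERING PARENTS BY AVERAGING

We want to decide separately for each process whether it can be discarded. Without positivity this is impossible, as the following variant of [3, Example 1] shows.

*Example 1:* Let $m=n=3$. Let $X_{1,1}=X_{2,2}=X_{3,3}$ be a single fair bit, and let all other variables be zero. This law is strictly causal. Each of $\{1\}$ and $\{2\}$ is a valid parent set for $\mathbf X_3$ and sends it directed information $\log 2$. Their intersection is empty and is not a valid parent set. The definition of positivity printed in [1] allows any reference measure, including $P$ itself, so it does not exclude this law. This is why we require a product measure.

For a nonnegative measurable function $g$ of all the trajectories, let
$$M_kg\triangleq\int g\;P_{\mathbf X_k}(d\mathbf x_k)$$
be its average over the $k$th trajectory, with the others held fixed. By Fubini's theorem, $M_k$ respects equality outside $\phi$-null sets. Define
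$$S(i)\triangleq\{k\in[m]_i:\ M_kf_{i,j}\ne f_{i,j}\text{ for some }j\}.\tag{5}$$

*Lemma 4.1:* Let $P$ be positive and $B\subseteq[m]_i$. Then $\delta_i(B)=0$ if and only if $S(i)\subseteq B$.

*Proof:* Let $C=[m]_i\setminus B$. If $\delta_i(B)=0$, Gibbs' inequality gives $f_{i,j}=f_{i,j}^B$ for all $j$. For $k\in C$, the right side is free of $\mathbf x_k$, so $M_k$ fixes it. Thus $S(i)\subseteq B$.

Conversely, let $S(i)\subseteq B$. Fix $j$, and put $w=p(x_{[m]}^{j-1})$ and $M=\prod_{k\in C}M_k$. Since $\phi$ is a product, applying $M$ to a density marginalizes out the processes in $C$. So (1) reads
$$f_{i,j}^B=\frac{M(wf_{i,j})}{Mw}.\tag{6}$$
Every factor of $M$ fixes $f_{i,j}$. Hence $f_{i,j}=Mf_{i,j}$ is free of the processes in $C$ and can be taken outside the average in (6). This gives $f_{i,j}^B=f_{i,j}$ for every $j$, so $\delta_i(B)=0$. ∎

Equation (6) explains why the proof is short. Discarding processes from the conditioning is a weighted average, and such averages need not commute. Their fixed points, however, do not depend on the weights. We can therefore use the unweighted averages $M_k$, which simply compose.

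## V. DISCOVERING GENERATIVE MODEL GRAPHS WITH BOUNDED INDEGREE

The loss depends on the full joint law, so the algorithm compares directed informations instead. On an infinite alphabet, these can tie at $+\infty$.

*Example 2:* Let $N$ have full support on the nonnegative integers and infinite entropy. Toss a fair coin, and let $N'$ be $N$ on heads and an independent copy of $N$ on tails. Independently, let $U$ be a fair bit, and let $U'$ be $U$ flipped with probability $1/4$. With $m=4$ and $n=2$, set
$$X_{1,1}=N,\qquad X_{2,1}=U,\qquad X_{4,2}=2N'+U',$$
and let all other variables be zero. Assumption 1 holds, and the parent set of $\mathbf X_4$ is $\{1,2\}$. Revealing the coin adds at most $\log 2$ of information, so $\mathrm I(N;N')\ge\frac12H(N)-\log2=\infty$. Thus $\{1,2\}$ and $\{1,3\}$ both send infinite directed information to $\mathbf X_4$, and their intersection misses a parent.

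We therefore take the computed values to be finite, as they always are on a finite alphabet. The procedure below is Algorithm 2 of [1], with the input stated as the marginals that it uses.

**Algorithm 1. StructureRecovery [1]**

Input: for each $i$, a bound $L(i)$ and the joint laws of $\mathbf X_i$ with every $L(i)$ other processes.

1. **For** $i\in[m]$
2. &emsp;**For** $B\subseteq[m]_i$ with $|B|=L(i)$
3. &emsp;&emsp;Compute $\mathrm I(\underline{\mathbf X}_B\to\mathbf X_i)$
4. &emsp;$parents(i)\leftarrow$ the intersection of all $B$ attaining the largest value

*Theorem 5.1 (cf. [1, Thm. 5.3]):* Under Assumption 1, $S$ is the only minimal generative model. If $|S(i)|\le L(i)\le m-2$ and the values computed for process $i$ are finite, then Algorithm 1 returns $parents(i)=S(i)$.

*Proof:* By (4) and strict causality, $dP/dP_A=\prod_{i,j}f_{i,j}/f_{i,j}^{A(i)}$. Taking the expected logarithm gives
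$$D(P\|P_A)=\sum_{i=1}^m\delta_i(A(i)).\tag{7}$$
The losses are nonnegative. By Lemma 4.1, $A$ is therefore a generative model exactly when $A(i)\supseteq S(i)$ for all $i$. This proves the first claim.

Adding (2) and (3) gives
$$\mathrm I(\underline{\mathbf X}_B\to\mathbf X_i)+\delta_i(B)=\mathrm I(\underline{\mathbf X}_{[m]_i}\to\mathbf X_i).\tag{8}$$
Some set of size $L(i)$ contains $S(i)$. It has zero loss and finite directed information, so the right side of (8) is finite. The maximizers are thus the sets of size $L(i)$ with zero loss, which by Lemma 4.1 are those containing $S(i)$.

If $k\in[m]_i\setminus S(i)$, then $S(i)$ can be enlarged to size $L(i)$ within the $m-2$ indices other than $i$ and $k$. So some maximizer omits $k$, and the intersection of the maximizers is $S(i)$. ∎

Table 1 compares this proof with the earlier ones.

| Proof | Alphabet | Results quoted | Intermediate results |
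|---|---|---|---|
| [1] | Borel | uniqueness and intersection lemmas of [2]; chain rule for directed information | data processing with its case of equality (sketched) |
| [3] | finite | pairwise-to-local Markov theorem of [4] | uniqueness and graph equivalence; data processing with its case of equality |
| This paper | Borel | none | Lemma 4.1 |

Table 1. What each proof needs before the recovery theorem, apart from basic measure theory and Gibbs' inequality.

Three further facts follow from Lemma 4.1.

1) *Directed information graphs.* By definition, $\delta_i([m]_i\setminus\{k\})$ is the directed information from $\mathbf X_k$ to $\mathbf X_i$, causally conditioned on the remaining processes. It is positive exactly when $k\in S(i)$. This is the equivalence of the two kinds of graph proved in [2].

2) *Trees.* Suppose the pairwise directed informations are finite. Taking $B=\emptyset$ shows that the right side of (8) equals $\delta_i(\emptyset)$. If $S(i)=\emptyset$, all pairwise values into $\mathbf X_i$ therefore vanish. If $S(i)=\{k\}$, then $k$ is the only maximizer and its value is $\delta_i(\emptyset)>0$. This is [1, Thm. 4.2].

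3) *Infinite values.* Finiteness can be dropped if differences are taken inside the expectation, at the cost of using marginals of up to $2L(i)+1$ processes. Among sets of size $L(i)$, call $B$ a maximizer if $\sum_j\mathbb E\log(f_{i,j}^{B'}/f_{i,j}^{B})$ is defined and nonpositive for every $B'$. For finite values this agrees with line 4. If $B\supseteq S(i)$, the sum is $-\delta_i(B')\le0$. Otherwise, any $B'\supseteq S(i)$ makes it $\delta_i(B)>0$. The maximizers are again the sets containing $S(i)$, and their intersection is the parent set.

## REFERENCES

Statement numbers in [3], [4], and [13] refer to the arXiv versions.

[1] C. Quinn, N. Kiyavash, and T. Coleman, "A minimal approach to causal inference on topologies with bounded indegree," in *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*, 2011.

[2] C. Quinn, N. Kiyavash, and T. Coleman, "Equivalence between minimal generative model graphs and directed information graphs," in *Proc. IEEE Int. Symp. Information Theory*, 2011.

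[3] C. Quinn, N. Kiyavash, and T. Coleman, "Directed information graphs," *IEEE Trans. Information Theory*, vol. 61, no. 12, 2015. arXiv:1204.2003.

[4] M. Eichler, "Graphical modelling of multivariate time series," *Probability Theory and Related Fields*, vol. 153, 2012. arXiv:math/0610654.

[5] J. Sun, D. Taylor, and E. Bollt, "Causal network inference by optimal causation entropy," *SIAM J. Applied Dynamical Systems*, vol. 14, no. 1, 2015. arXiv:1401.7574.

[6] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[7] R. Nilsson, J. Peña, J. Björkegren, and J. Tegnér, "Consistent feature selection for pattern recognition in polynomial time," *J. Machine Learning Research*, vol. 8, 2007.

[8] A. P. Dawid, "Conditional independence for statistical operations," *Annals of Statistics*, vol. 8, no. 3, 1980.

[9] S. Lauritzen, *Graphical Models*. Oxford University Press, 1996, Prop. 3.1.

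[10] T. Boege, "On the Intersection and Composition properties of conditional independence," arXiv:2504.11978, 2025.

[11] B. Efron and C. Stein, "The jackknife estimate of variance," *Annals of Statistics*, vol. 9, no. 3, 1981.

[12] C. Chow and C. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Information Theory*, vol. 14, no. 3, 1968.

[13] C. Quinn, A. Pinar, and N. Kiyavash, "Bounded degree approximations of stochastic networks," arXiv:1506.04767, 2015.

[14] H. Marko, "The bidirectional communication theory: a generalization of information theory," *IEEE Trans. Communications*, vol. 21, no. 12, 1973.

[15] J. Massey, "Causality, feedback and directed information," in *Proc. Int. Symp. Information Theory and Its Applications*, 1990.
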